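# The Price of a Variance Floor in Semi-Implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence guarantee of kernel semi-implicit variational inference (KSIVI) keeps the variance of the Gaussian conditional layer above $1/L$, where $L$ bounds the Hessian of the log target. We ask what such a floor $\sigma^2$ costs when the mixing distribution is arbitrary. For moments, a floor of order $1/L$ costs nothing: for every $k$ there is a constant $c_k>0$, independent of the dimension $d$, such that the first $k$ moments of every $L$-log-smooth target are reproduced exactly whenever $\sigma^2<c_k/L$. For the Kullback-Leibler (KL) divergence, in either direction, we show that the worst-case error is of exact order $d(L\sigma^2)^2/\log^2(e/(L\sigma^2))$ for all $d$ and all $\sigma^2\le 1/L$. This improves the classical $\sigma^4$ rate even in one dimension, and identifies $\log d/(L\sqrt d)$ as the largest floor compatible with bounded KL error. The moment result rests on a dimension-free inverse function theorem for the cumulants of Gaussian polynomials.

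## 1 Introduction

Variational inference (VI) replaces a posterior by the best member of a tractable family. Semi-implicit variational inference (SIVI) enlarges the family by passing an implicit mixing distribution through an explicit conditional layer, usually a Gaussian one (Yin & Zhou, 2018). The marginal density is then unavailable, but the conditional score is not. KSIVI (Cheng et al., 2024) uses this score to minimize the kernel Stein discrepancy (KSD) with unbiased stochastic gradients.

The conditional score blows up as the layer narrows. The analysis of KSIVI therefore assumes that the conditional variance is at least $1/L$, where $L$ is the smoothness constant of the log target, and its extension by Yu et al. (2026) keeps this assumption. The same floor appears in Gaussian VI, where it is harmless because the best Gaussian satisfies it automatically (Domke, 2020). A semi-implicit family, however, is meant to approach the posterior itself. Under the floor, this requires removing a Gaussian factor from the posterior, which in general cannot be done exactly.

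In this paper, we ask how much of a smooth posterior can be represented under a variance floor. The answer depends on what is to be represented.

- **Moments.** Any fixed number of moments can be matched exactly with a floor of order $1/L$, in every dimension and without convexity (Theorem 4.4).
- **Densities.** The worst-case KL error under a floor $\sigma^2\le 1/L$ is $d(L\sigma^2)^2/\log^2(e/(L\sigma^2))$, up to absolute constants (Corollary 4.7).

The first result cannot be obtained by perturbing the target density. For a fixed floor and large $d$, there are well-conditioned targets to which every member of the family is nearly singular, including the members that match their moments. We also show that the KSIVI loss can be nearly zero on such targets.

## 2 Background

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or multilinear form, and $\|\cdot\|_F$ for the Frobenius norm. The score of a density $\nu$ is $s_\nu=\nabla\log\nu$, and its Fisher information is $I(\nu)=\mathbb E_\nu\|s_\nu\|^2$. Let $\gamma_v=\mathcal N(0,vI)$ and let $P_vf=f*\gamma_v$ be the heat semigroup. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

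### 2.1 Semi-Implicit Families with a Variance Floor

A semi-implicit distribution with a Gaussian conditional layer has the form
$$q(x)=\int\mathcal N(x;\mu(z),\Sigma(z))\,q(z)\,\mathrm dz .$$
If $\Sigma(z)\succeq\sigma^2I$ for all $z$, the excess covariance can be moved into the mixing distribution. The set of all such $q$ is therefore
$$\mathcal Q(\sigma)=\{\rho*\gamma_{\sigma^2}:\rho\text{ is a probability measure on }\mathbb R^d\}.$$
Our lower bounds thus cover full, $z$-dependent covariances, while our constructions use only the constant layer $\sigma^2I$.

For a target $p$ and a kernel $\mathsf K$, the KSIVI loss is
$$\mathrm{KSD}(q\|p)^2=\mathbb E_{x,x'\sim q}\big[\mathsf K(x,x')\langle s_p(x)-s_q(x),\,s_p(x')-s_q(x')\rangle\big].$$
Assumptions 4.2 and 4.3 of Cheng et al. (2024) require $\|\nabla^2\log p\|\le L$ and confine $q$ to $\mathcal Q(1/\sqrt L)$. We use the scale-free parameter
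$$\lambda=L\sigma^2,$$
so that their floor is $\lambda=1$.

### 2.2 Cumulants and Flattenings

The $j$-th cumulant $\kappa_j(X)$ of a random vector is the symmetric tensor $\nabla^j_\xi\log\mathbb E e^{\langle\xi,X\rangle}|_{\xi=0}$. Cumulants add over independent summands. The first $k$ cumulants determine the first $k$ moments.

Splitting the indices of a tensor $T$ into two nonempty groups turns it into a matrix, called a flattening. We denote by $\|T\|_{\rm fl}$ the largest operator norm of a flattening of $T$.

For $G\sim\gamma_1$, we write ${:}G_{i_1}\cdots G_{i_m}{:}$ for the Wick product, that is, the multivariate Hermite polynomial with leading term $G_{i_1}\cdots G_{i_m}$.

## 3 Proposed Method

We give two mixing distributions, one for moments and one for the KL divergence. Both use exact access to $p\propto e^{-V}$, since their purpose is to determine what $\mathcal Q(\sigma)$ contains.

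### 3.1 Local Cumulant Matching

Draw $x_0\sim p$ and $y\sim\mathcal N(x_0,2\sigma^2I)$. This writes $p$ as a mixture of the conditional laws
$$p_y(x)\propto\exp\Big(-V(x)-\frac{\|x-y\|^2}{4\sigma^2}\Big).\tag{1}$$
For small $\lambda$, each $p_y$ has covariance close to $2\sigma^2I$. We spend half of this on the conditional layer, and let the other half carry all the higher cumulants.

To this end, for symmetric tensors $A=(A_2,\dots,A_k)$ of orders $2,\dots,k$, define
$$Y_A(G)_i=G_i+\sum_{j=2}^k\sum_{i_2,\dots,i_j}(A_j)_{i\,i_2\cdots i_j}\,{:}G_{i_2}\cdots G_{i_j}{:}\,.\tag{2}$$
We choose $A(y)$ to solve
$$\kappa_j\big(Y_{A(y)}(G)\big)=\sigma^{-j}\kappa_j(p_y)-\mathbf 1_{j=2}I,\qquad 2\le j\le k.\tag{3}$$
With $m_y$ the mean of $p_y$ and with $y,G$ independent, the semi-implicit model is
$$z=(y,G),\qquad \mu(z)=m_y+\sigma Y_{A(y)}(G),\qquad x\mid z\sim\mathcal N(\mu(z),\sigma^2I).\tag{4}$$
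The main task is to solve (3) under a condition on $\lambda$ that does not involve $d$.

### 3.2 A Filtered Langevin Step

Rescale space so that $\sigma=1$. A natural choice is one Langevin step from the target, namely $z\sim p$ and $\mu(z)=z-\frac12\nabla V(z)$. We improve it by amplifying, in advance, the moderate frequencies of $V$ that the conditional layer will damp.

For an integer $n\ge2$, define the low-pass filter
$$\theta(t)=\mathbb P\big(\mathrm{Bin}(2n-1,e^{-t/n})\ge n\big)=\sum_{j=n}^{2n-1}\alpha_je^{-\tau_jt},\qquad \tau_j=j/n\in[1,2),\tag{5}$$
where the $\alpha_j$ come from expanding in powers of $e^{-t/n}$. For $r\in[0,1]$, put
$$g_r=\frac12\sum_j\alpha_j\int_{\tau_j-r}^{\tau_j+r}P_v\nabla V\,\mathrm dv-\frac12\int_0^rP_v\nabla V\,\mathrm dv.\tag{6}$$
We take $z\sim p$ and $\mu(z)=z-g_1(z)$, with $n\asymp\log(1/\lambda)$.

## 4 Theoretical Results

We work with the same targets as Cheng et al. (2024). All proofs are given in Appendix A.

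**Assumption 4.1.** The target is a probability density $p\propto e^{-V}$ on $\mathbb R^d$ with $V\in C^3$, $\|\nabla^2V\|\le L$ and $\sup\|\nabla^3V\|<\infty$.

Let $\mathcal P_d(L)$ be the set of these targets. The third derivative is used only for regularity, and its size enters none of our upper bounds.

We first show that (3) is solvable. In the flattening norm, its right-hand side is close to the cumulants of a standard Gaussian, and all such cumulants are attained.

**Proposition 4.2.** *Let $X$ have density proportional to $e^{-U}$, where $\|\nabla^2U-I\|\le\delta$ and $0<\delta\le\frac12$. Then for every $j\ge2$,*
$$\|\kappa_j(X)-\mathbf 1_{j=2}I\|_{\rm fl}\le4^jj!\,\delta .$$

**Proposition 4.3.** *Let $k\ge2$ and $\varepsilon_k=k^{-6k}/12$. In any dimension, let $C_2,\dots,C_k$ be symmetric tensors of orders $2,\dots,k$ with $\|C_j-\mathbf 1_{j=2}I\|_{\rm fl}\le\varepsilon_k$. Then there is $A$, depending continuously on $(C_j)$, such that $\kappa_j(Y_A(G))=C_j$ for $2\le j\le k$.*

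**Theorem 4.4.** *Let $k\ge2$ be even and $L\sigma^2\le k^{-12k}$. For every $d$ and every $p\in\mathcal P_d(L)$, model (4) defines a distribution $q\in\mathcal Q(\sigma)$ with the following properties.*

*(a) If $\mathbb E_p\|x\|^k<\infty$, then $\mathbb E_qf=\mathbb E_pf$ for every polynomial $f$ of degree at most $k$.*

*(b) For every linear map $\Pi:\mathbb R^d\to\mathbb R^{d'}$ with $\|\Pi\|\le1$ and every bounded $f\in C^k(\mathbb R^{d'})$,*
$$|\mathbb E_qf(\Pi x)-\mathbb E_pf(\Pi x)|\le4\,(d'\sigma^2)^{k/2}\sup\|\nabla^kf\| .$$

For $k=2$, exact matching is possible even at $\lambda=1$, because the Cramér-Rao inequality gives $\mathrm{Cov}_p\succeq I/L$. Theorem 4.4 extends this dimension-free behavior to every order. Part (b) needs no moment assumption. It shows that a single $q$ reproduces smooth statistics of all low-dimensional marginals to order $\sigma^k$, whatever the ambient dimension.

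We next turn to the KL divergence.

**Theorem 4.5.** *Let $\lambda=L\sigma^2\in(0,1]$. For every $d$ and every $p\in\mathcal P_d(L)$ there is $q\in\mathcal Q(\sigma)$ with*
$$\mathrm{KL}(q\|p)+\mathrm{KL}(p\|q)\lesssim\frac{d\lambda^2}{\log^2(e/\lambda)} .$$

One family of targets limits both theorems. By scaling, it suffices to state it for $L=1$.

**Theorem 4.6.** *Let $L=1$, $\lambda=\sigma^2\in(0,1]$ and $\omega^2\ge16\lambda^{-1}\log(e/\lambda)$. Let $p\propto e^{-V}$ with*
$$V(x)=\sum_{i=1}^d\Big(\frac38x_i^2-\frac{\cos\omega x_i}{4\omega^2}\Big),$$
*so that $\frac12I\preceq\nabla^2V\preceq I$ and $\|\nabla^3V\|\le\omega/4$.*

*(a) Every $q\in\mathcal Q(\sigma)$ satisfies*
$$\min\{\mathrm{KL}(q\|p),\mathrm{KL}(p\|q)\}\ge2^{-11}d/\omega^4,\qquad \mathrm{TV}(q,p)\ge1-2\exp(-2^{-13}d/\omega^4).$$

*(b) If $k\ge32\omega^2$ is even, no $q\in\mathcal Q(\sigma)$ has the same first $k$ moments as $p$.*

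*(c) For the kernel $\mathsf K(x,x')=\exp(-\|x-x'\|^2/(2h^2))$ with any $h\ge1$, the member $\gamma_{4/3}$ of $\mathcal Q(\sigma)$ satisfies $\mathrm{KSD}(\gamma_{4/3}\|p)^2\le de^{-\omega^2/3}$.*

**Corollary 4.7.** *For all $d\ge1$ and $\lambda\in(0,1]$,*
$$\sup_{p\in\mathcal P_d(L)}\ \inf_{q\in\mathcal Q(\sigma)}\mathrm{KL}(q\|p)\asymp\frac{d\lambda^2}{\log^2(e/\lambda)},$$
*and the same holds for $\mathrm{KL}(p\|q)$. For even $k$, let $c_k$ be the supremum of those $\lambda\le1$ for which, in every dimension, $\mathcal Q(\sigma)$ can match the first $k$ moments of each target in $\mathcal P_d(L)$ that has them. Then*
$$k^{-12k}\le c_k\lesssim\frac{\log k}{k}.$$

In particular, for $0<\epsilon\le1$, the largest floor $\sigma^2\le1/L$ that guarantees KL error at most $\epsilon^2$ is
$$\sigma^2\asymp\frac{\epsilon}{L\sqrt d}\,\log\frac{e\sqrt d}{\epsilon}.$$

These results have three consequences for KSIVI.

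1. At the original floor $\lambda=1$, the choice $\omega=4$ gives a target with condition number at most $2$ and $\|\nabla^3V\|\le1$ on which every admissible model has KL error $\gtrsim d$.
2. The training loss need not reveal a large error. With $\lambda=1$, $d\ge6$ and $\omega^2=9\log d$, a single Gaussian has loss at most $d^{-2}$. Yet every admissible model has KL error $\gtrsim d/\log^2d$ and total variation error tending to one.
3. A lower floor is accommodated in the bounds of Cheng et al. (2024) by replacing $L$ with $\sigma^{-2}$. To make room for $k$ correct moments, this inflates $L$ by a factor depending only on $k$. To make room for bounded KL error, the necessary and sufficient factor is of order $\sqrt d/\log d$.

## 5 Related Works

Plummer (2025) proves universality results for semi-implicit families, and discusses an obstruction involving a variance floor in a bimodal example. Nguyen (2026) studies which densities are KL limits of finite Gaussian mixtures. Huix et al. (2024) and Ma et al. (2024) fix the component variance and bound the error of using finitely many components when the target is itself a Gaussian mixture. Our targets need not be mixtures, and we allow any number of components.

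The closest quantitative results come from Bayesian density estimation. In fixed dimension, Kruijer et al. (2010) and Shen et al. (2013) obtain $\mathrm{KL}(p\|q)$ of order $\sigma^{2\beta}$ for $\beta$-smooth targets, which is $\sigma^4$ under a bound on second derivatives. The Girsanov analysis of one Langevin step (Dalalyan, 2017) gives $O(dL^2\sigma^4)$. Corollary 4.7 improves these rates by a squared logarithm and shows that no further improvement is possible. The logarithm has the same origin as in Gaussian deconvolution (Fan, 1991), and (5) is built from the maximally flat polynomial used by Daubechies (1988).

The higher-order constructions in that literature apply a linear correction to $p$ and then repair its negative part. This does not survive in high dimension at a fixed floor. Already for $p=\gamma_{1/L}$, the corrected density $p-\frac{\sigma^2}2\Delta p$ is negative on a set whose probability tends to $\frac12$ as $L\sigma^2\sqrt d\to\infty$. We know of no earlier dimension-free counterpart of Theorem 4.4.

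Several ingredients of its proof have precedents. Decomposition (1) underlies stochastic localization (Eldan, 2013) and the proximal sampler (Lee et al., 2021). Local moment matching and trigonometric lower bounds are used by Ma et al. (2024). Fleishman (1978) fits moments by a polynomial of a scalar Gaussian. The iterated Poincaré inequality in Lemma A.1 follows Kothari & Steinhardt (2017) and Liu & Li (2022). The idea in Lemma A.2 of orienting a graph so that it becomes a product of operators is due to Mingo & Speicher (2012).

## 6 Conclusion

We quantified what a variance floor removes from a semi-implicit family. The scale $1/L$ assumed in the analysis of KSIVI is the right one, in every dimension, for reproducing a fixed number of posterior moments. For bounded KL error it is too large by a factor of order $\sqrt d/\log d$, and the KSD objective can miss the resulting error.

## 7 Limitation

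Our results concern approximation. We do not bound the size or smoothness of a network that realizes the mixing distributions, we do not show that training finds them, and we report no experiments. The dependence of $c_k$ on $k$ is not settled, since our two bounds are far apart. The KL rate is sharp under a Hessian bound alone, and a prescribed bound on higher derivatives can give faster rates as $\sigma\to0$. We also do not determine the worst-case KSD error of $\mathcal Q(\sigma)$.

## A Proofs

We use two inequalities of Brascamp & Lieb (1976, Theorems 4.1 and 5.1). If $X$ has density proportional to $e^{-U}$ with $\nabla^2U\succeq v^{-1}I$, then for smooth $f$, vectors $u$ with $\|u\|\le1$, and even $k$,
$$\mathrm{Var}f(X)\le v\,\mathbb E\|\nabla f(X)\|^2,\qquad \mathbb E\langle u,X-\mathbb EX\rangle^k\le(k-1)!!\,v^{k/2}.\tag{7}$$

### A.1 Proof of Proposition 4.2

**Lemma A.1.** *Let $Z$ have a finite moment generating function and satisfy $\mathrm{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ for all polynomials $f$. Then $\|\kappa_j(Z)\|_{\rm fl}\le2^jj!$ for $j\ge2$.*

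*Proof.* Let $\Lambda(\xi)=\log\mathbb Ee^{\langle\xi,Z\rangle}$, and define the tensor-valued Appell polynomials
$$W_a(z)=\nabla_\xi^a\,e^{\langle\xi,z\rangle-\Lambda(\xi)}\big|_{\xi=0}.$$
Then $W_0=1$ and $\mathbb EW_a(Z)=0$ for $a\ge1$. For a symmetric tensor $S$ of order $a$ with slices $S_i$, we have $\partial_i\langle S,W_a\rangle=a\langle S_i,W_{a-1}\rangle$ and $\sum_i\|S_i\|_F^2=\|S\|_F^2$. The Poincaré inequality and induction on $a$ give
$$\mathbb E\langle S,W_a(Z)\rangle^2\le(a!)^2\|S\|_F^2 .$$
This extends to all $S$, because $W_a$ is symmetric and symmetrization is an orthogonal projection. By Cauchy-Schwarz, the $d^a\times d^b$ matrix $N_{ab}=\mathbb E[W_a\otimes W_b]/(a!\,b!)$ has operator norm at most $1$, where $d$ denotes the dimension of $Z$.

Multiplying two generating functions and taking expectations yields
$$e^{\Lambda(\xi+\zeta)-\Lambda(\xi)-\Lambda(\zeta)}=1+\sum_{a,b\ge1}\langle\xi^{\otimes a},N_{ab}\,\zeta^{\otimes b}\rangle .$$
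Take logarithms and compare the terms of degree $a\ge1$ in $\xi$ and $b\ge1$ in $\zeta$. As bilinear forms on pairs of symmetric tensors of orders $a$ and $b$,
$$\frac{\kappa_{a+b}(Z)}{a!\,b!}=\sum_{n\ge1}\frac{(-1)^{n-1}}n\sum_{\substack{a_1+\dots+a_n=a\\ b_1+\dots+b_n=b}}N_{a_1b_1}\otimes\dots\otimes N_{a_nb_n},$$
where all $a_l,b_l\ge1$. Each Kronecker product has norm at most $1$, and there are at most $2^{a+b}$ terms. Since $\kappa_{a+b}$ is symmetric, the norm of its $(a,b)$ flattening is attained on symmetric tensors. It is therefore at most $2^{a+b}a!\,b!\le2^{a+b}(a+b)!$. ∎

*Proof of Proposition 4.2.* Write $\nabla U(x)=x+\delta w(x)$, where $w$ is $1$-Lipschitz, and let $Z=(X,w(X))$. By (7), $X$ has Poincaré constant at most $2$, so $Z$ has Poincaré constant at most $4$. Lemma A.1 applied to $Z/2$ gives $\|\kappa_j(Z)\|_{\rm fl}\le4^jj!$.

Integration by parts gives $\mathbb E[\nabla U(X)e^{\langle\xi,X\rangle}]=\xi\,\mathbb Ee^{\langle\xi,X\rangle}$. In terms of the cumulant generating function $\Lambda(\xi,\zeta)$ of $Z$, this reads
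$$\nabla_\xi\Lambda(\xi,0)+\delta\,\nabla_\zeta\Lambda(\xi,0)=\xi .$$
Differentiating $j-1$ times at $\xi=0$ shows that $\kappa_j(X)-\mathbf 1_{j=2}I$ equals $-\delta$ times a block of $\kappa_j(Z)$. Each flattening of that block is a submatrix of a flattening of $\kappa_j(Z)$, which proves the claim. ∎

### A.2 Proof of Proposition 4.3

**Lemma A.2.** *Consider a connected multigraph without loops on $m\ge2$ vertices. At each vertex $v$, place a tensor $T_v$ with one free index and one index for each incident edge. Let $T$ be the tensor of order $m$ obtained by multiplying the entries and summing over all edge indices. Then $\|T\|_{\rm fl}\le\prod_v\|T_v\|_{\rm fl}$.*

*Proof.* A flattening of $T$ splits the vertices into two nonempty sets, which we call inputs and outputs. List the inputs first, in decreasing order of graph distance to the set of outputs. Then list the outputs, in increasing order of distance to the set of inputs. Following shortest paths shows that every input has a later neighbor and every output has an earlier neighbor.

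Regard $T_v$ as a linear map. Its incoming indices are the edges to earlier vertices, together with the free index if $v$ is an input. Its outgoing indices are the edges to later vertices, together with the free index if $v$ is an output. Both groups are nonempty, so this map has norm at most $\|T_v\|_{\rm fl}$.

The chosen flattening of $T$ is the composition of these maps in the listed order, each tensored with the identity on the indices it does not touch. The bound follows. ∎

*Proof of Proposition 4.3.* We use the diagram formula (Peccati & Taqqu, 2011, Chapter 7). It states that the joint cumulant of $m\ge2$ nonconstant Wick products is a sum, over perfect matchings of their Gaussian factors, of the product of the covariances of matched factors. The sum runs over those matchings that never pair two factors of the same Wick product and that connect all $m$ products.

Apply this to (2), viewing the term $G_i$ as the identity matrix acting on one Gaussian factor. For $2\le m\le k$, the tensor $\kappa_m(Y_A(G))$ becomes a sum of contractions as in Lemma A.2, where each vertex carries one of $I,A_2,\dots,A_k$. Let $n$ be the number of vertices that carry some $A_j$.

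- If $n=0$, every vertex has degree one. Connectedness forces $m=2$, and the contribution is $I$.
- If $n=1$, connectedness forces a star whose center carries $A_m$. There are $m$ choices of center and $(m-1)!$ matchings, so the contribution is $m!\,A_m$.
- If $n\ge2$, there are at most $k^k$ choices of tensors. The number of Gaussian factors is at most $\min\{k^2,2nk\}$, so there are at most $k^{2nk}$ matchings. Hence there are at most $D^n$ terms, where $D=k^{3k}$.

We obtain
$$\kappa_m(Y_A(G))=\mathbf 1_{m=2}I+m!\,A_m+R_m(A),$$
where $R_m$ collects the terms with $n\ge2$. It is symmetric because the other terms are.

Equip the tuples $A$ with the norm $\|A\|=\max_j\|A_j\|_{\rm fl}$, and consider the closed ball of radius $\varepsilon_k=1/(12D^2)$. For $A,A'$ in this ball, Lemma A.2 and multilinearity give
$$\|R_m(A)\|_{\rm fl}\le\sum_{n\ge2}(D\varepsilon_k)^n\le2D^2\varepsilon_k^2=\frac{\varepsilon_k}6,$$
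$$\|R_m(A)-R_m(A')\|_{\rm fl}\le\sum_{n\ge2}nD^n\varepsilon_k^{n-1}\|A-A'\|\le6D^2\varepsilon_k\|A-A'\|=\frac12\|A-A'\| .$$
Since $m!\ge2$, the map
$$A\mapsto\Big(\frac{C_m-\mathbf 1_{m=2}I-R_m(A)}{m!}\Big)_{m=2}^k$$
sends the ball into itself and is $\frac14$-Lipschitz. Its fixed point has the required cumulants and is Lipschitz in $(C_m)$. ∎

### A.3 Proof of Theorem 4.4

If $x\sim p_y$, the potential of $x/(\sqrt2\sigma)$ has Hessian within $\delta=2\lambda$ of $I$. Let $C_j(y)$ be the right-hand side of (3). For $2\le j\le k$, Proposition 4.2 gives
$$\|C_j(y)-\mathbf 1_{j=2}I\|_{\rm fl}\le2^{j/2}\,4^jj!\cdot2\lambda\le2\cdot6^kk!\,k^{-12k}\le\varepsilon_k,$$
where we used $24\cdot6^kk!\le k^{6k}$ for $k\ge2$. Proposition 4.3 supplies a solution $A(y)$ of (3) that is measurable in $y$. Thus (4) defines some $q\in\mathcal Q(\sigma)$.

Let $q_y$ be the law of $x$ given $y$ in (4). Its mean is $m_y$. By (3) and additivity, its cumulants of orders $2,\dots,k$ are those of $p_y$. So $q_y$ and $p_y$ share their first $k$ moments for every $y$, while $q=\mathbb E_yq_y$ and $p=\mathbb E_yp_y$.

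**(a)** As $k$ is even, $\|x\|^k$ is a polynomial. Tonelli's theorem gives $\mathbb E_q\|x\|^k=\mathbb E_p\|x\|^k<\infty$. Averaging the identity $\mathbb E_{q_y}f=\mathbb E_{p_y}f$ over $y$ proves the claim.

**(b)** Expand $f$ around $\Pi m_y$ to degree $k-1$. The Taylor polynomial has the same mean under $p_y$ and $q_y$, and so does $\|\Pi(x-m_y)\|^k$. Therefore
$$|\mathbb E_{q_y}f(\Pi x)-\mathbb E_{p_y}f(\Pi x)|\le\frac{2\sup\|\nabla^kf\|}{k!}\,\mathbb E_{p_y}\|\Pi(x-m_y)\|^k .$$
The potential of $p_y$ has Hessian at least $I/(4\sigma^2)$. By (7) and Minkowski's inequality, the last expectation is at most $(k-1)!!\,(4d'\sigma^2)^{k/2}$. The error is thus at most
$$\frac{2\cdot2^{k/2}}{(k/2)!}\,(d'\sigma^2)^{k/2}\sup\|\nabla^kf\|\le4\,(d'\sigma^2)^{k/2}\sup\|\nabla^kf\| .$$
Averaging over $y$ finishes the proof. ∎

### A.4 Proof of Theorem 4.5

We need to bound functions of the heat semigroup in a weighted $L^2$ space, where the Fourier transform is not available. The next lemma does this by comparison with a Langevin semigroup.

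**Lemma A.3.** *Let $\nu$ be a positive probability density with $I(\nu)<\infty$, whose score is locally Lipschitz and grows at most linearly. Let $F\in L^2(\nu;\mathbb R^d)$ be $C^1$ and $\lambda$-Lipschitz. Let $\beta(t)=\sum_l\beta_le^{-v_lt}$ be a finite sum with $v_l\in[0,3]$ and $\beta(0)=0$. Then*
$$\Big\|\sum_l\beta_lP_{v_l}F\Big\|_{L^2(\nu)}\le\lambda\sqrt{d/2}\;\sup_{t>0}\frac{|\beta(t)|}{\sqrt t}+\frac32\lambda\sqrt{I(\nu)}\sum_l|\beta_l| .$$

*Proof.* The diffusion $\mathrm dX_v=\frac12s_\nu(X_v)\mathrm dv+\mathrm dB_v$ is nonexplosive and reversible for $\nu$. Its semigroup on $L^2(\nu)$ is $Q_v=e^{-v\mathcal A}$, where $\mathcal A\ge0$ is self-adjoint with quadratic form $\frac12\mathbb E_\nu\|\nabla f\|^2$.

Start the diffusion from $\nu$ and compare $X_v$ with $X_0+B_v$. Jensen's inequality and stationarity give
$$\|Q_vF-P_vF\|_{L^2(\nu)}\le\frac\lambda2\Big\|\int_0^vs_\nu(X_u)\,\mathrm du\Big\|_{L^2}\le\frac{\lambda v}2\sqrt{I(\nu)} .$$
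The spectral theorem, applied to each coordinate of $F$, gives
$$\|\beta(\mathcal A)F\|^2_{L^2(\nu)}\le\sup_{t>0}\frac{\beta(t)^2}t\cdot\frac12\mathbb E_\nu\|\nabla F\|_F^2\le\frac{\lambda^2d}2\,\sup_{t>0}\frac{\beta(t)^2}t .$$
Since $\beta(\mathcal A)=\sum_l\beta_lQ_{v_l}$, the triangle inequality concludes. ∎

*Proof of Theorem 4.5.* Rescale so that $\sigma=1$. Then $F=\nabla V$ is $\lambda$-Lipschitz. Integration by parts with cutoffs gives $\mathbb E_pF=0$ and $\mathbb E_p\|F\|^2\le\lambda d$.

Suppose first that $\lambda>9^{-16}$. The KL divergence between $p$ and its translate by $\xi$ is at most $\lambda\|\xi\|^2/2$ in either direction. By convexity, $q=p*\gamma_1$ has both errors at most $\lambda d/2$, which suffices.

From now on $\lambda\le9^{-16}$. Let $n$ be the largest integer with $\Gamma:=9^n\le\lambda^{-1/8}$. Then $n\ge2$ and $n\asymp\log(e/\lambda)$.

**Step 1: the filter.** From (5), we have $\sum_j\alpha_j=\theta(0)=1$. Expanding the binomial probabilities gives $\sum_j|\alpha_j|\le3^{2n-1}\le\Gamma-1$. Moreover, $1-\theta(t)$ is the probability of at least $n$ failures, which is at most $\binom{2n-1}n(t/n)^n\le(4t/n)^n$. Hence
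$$0\le1-\theta(t)\le\min\{1,(4t/n)^2\}.$$
For $\beta_r(t)=(\theta(t)-1)e^{-rt}$, it follows that
$$\int_0^1\sup_{t>0}\frac{\beta_r(t)^2}t\,\mathrm dr\lesssim\int_0^1\min\Big\{\frac1n,\frac1{n^4r^3}\Big\}\mathrm dr\lesssim\frac1{n^2}.\tag{8}$$

**Step 2: the displacement.** Since $\partial_vP_v=\frac12\Delta P_v$, definition (6) gives
$$\partial_rg_r=\tfrac12\Big[\sum_j\alpha_j(P_{\tau_j+r}+P_{\tau_j-r})-P_r\Big]F,\qquad
\tfrac12\Delta g_r=\tfrac12\Big[\sum_j\alpha_j(P_{\tau_j+r}-P_{\tau_j-r})-P_r+\mathrm{Id}\Big]F .$$
Adding these identities, we get
$$\partial_rg_r+\tfrac12\Delta g_r-\tfrac12F=J_r,\qquad J_r:=\Big[\sum_j\alpha_jP_{\tau_j+r}-P_r\Big]F.\tag{9}$$
The field $J_r$ is $\Gamma\lambda$-Lipschitz, and it has the form in Lemma A.3 with $\beta=\beta_r$.

Put $H(x)=\|F(x)\|+\lambda\sqrt d$. Then $H$ is $\lambda$-Lipschitz, $\mathbb E_pH^2\lesssim\lambda d$, and $\|P_vF\|\le\sqrt3H$ for $v\le3$. The field $g_r$ is an integral of $P_vF$ over $v\in[0,3]$ against a weight bounded by $\Gamma/2$. Therefore
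$$\|g_r\|\le3\Gamma H,\qquad\|\nabla g_r\|\le\tfrac32\Gamma\lambda\le\tfrac14,\qquad\|\Delta g_r\|\lesssim\Gamma H.\tag{10}$$

For a matrix $E$, let $\nabla^2g_r[E]$ be the vector with entries $\sum_{i,j}E_{ij}\partial_l\partial_i(g_r)_j$, $1\le l\le d$. Gaussian integration by parts gives
$$\nabla^2(P_vF)[E](x)=v^{-1/2}\,\mathbb E_{\xi\sim\gamma_1}\big[\nabla^2V(x+\sqrt v\xi)E^\top\xi\big],$$
whose norm is at most $\lambda\|E\|_F/\sqrt v$. Integrating in $v$ yields
$$\|\nabla^2g_r[E]\|\lesssim\Gamma\lambda\sqrt d\,\|E\|.\tag{11}$$
The same argument with $\nabla^3V$ shows that $g_r$ has bounded derivatives of orders one to three, uniformly in $r$.

**Step 3: an approximate heat flow.** By (10), $T_r=\mathrm{id}-g_r$ is a diffeomorphism. Let $\pi_r$ be the image of $p$ under $T_r$, so that $\pi_0=p$. Set
$$\nu_r=\pi_1*\gamma_{1-r},\qquad q=\nu_0\in\mathcal Q(1).$$

Write $y=T_r(x)$. By (10), $|H(y)-H(x)|\le3\Gamma\lambda H(x)\le H(x)/2$, so $H(y)\asymp H(x)$. The change of variables formula is
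$$\log\pi_r(y)=\log p(x)-\log\det(I-\nabla g_r(x)).$$
Let $E=(I-\nabla g_r(x))^{-1}-I$, so that $\|E\|\lesssim\Gamma\lambda$. Differentiating in $x$ and using that $g_r$ is a gradient field, we find
$$s_{\pi_r}(y)=(I+E)\big(-F+\Delta g_r+\nabla^2g_r[E]\big)(x)=-F(x)+\Delta g_r(x)+O(\Gamma^2\lambda H(x)),\tag{12}$$
where the error is bounded in Euclidean norm by (10) and (11). In particular, $\|s_{\pi_r}(y)\|\lesssim\Gamma H(x)$.

The curve $u\mapsto\pi_{1-u}$ is transported by the velocity field that equals $\partial_rg_r(x)$ at $y$, where $r=1-u$. It therefore solves the Fokker-Planck equation $\partial_u\pi=\frac12\Delta\pi-\nabla\cdot(\pi b)$ with
$$b_r(y)=\partial_rg_r(x)+\tfrac12s_{\pi_r}(y).$$
This drift is locally Lipschitz and grows at most linearly, uniformly in $r$. By (9) and (12), $b_r(y)=J_r(x)+O(\Gamma^2\lambda H(x))$. Since $\|J_r(x)-J_r(y)\|\le3\Gamma^2\lambda H(x)$, we conclude that
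$$\|b_r(y)-J_r(y)\|\lesssim\Gamma^2\lambda H(y)\qquad\text{for all }y.\tag{13}$$

**Step 4: the size of the drift.** Let $\nu$ be either $\pi_r$ or $\nu_r$. Then
$$\mathbb E_\nu H^2\lesssim\lambda d,\qquad I(\nu)\lesssim\Gamma^2\lambda d .$$
For $\pi_r$, both bounds follow from Step 3. For $\nu_r$, they follow from those for $\pi_1$, because $H$ is $\lambda$-Lipschitz and convolution does not increase Fisher information.

The score of $\pi_r$ is locally Lipschitz with linear growth by (12), and this also holds for any Gaussian convolution. Lemma A.3 and (13) now give
$$\mathbb E_\nu\|b_r\|^2\lesssim\lambda^2d\,\sup_{t>0}\frac{\beta_r(t)^2}t+\Gamma^4\lambda^3d.\tag{14}$$

**Step 5: change of measure.** A weakly continuous probability solution of a Fokker-Planck equation with integrable coefficients is the flow of marginals of a solution of the associated martingale problem (Trevisan, 2016, Theorem 2.5). Hence the diffusion
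$$\mathrm dX_u=b_{1-u}(X_u)\,\mathrm du+\mathrm dB_u,\qquad X_0\sim\pi_1,$$
has marginals $\pi_{1-u}$ and ends at $p$. The process $X_0+B_u$ has marginals $\nu_{1-u}$ and ends at $q$.

Girsanov's theorem applies because the drift has linear growth. Together with the data processing inequality, it gives
$$\mathrm{KL}(p\|q)\le\frac12\int_0^1\mathbb E_{\pi_r}\|b_r\|^2\,\mathrm dr,\qquad\mathrm{KL}(q\|p)\le\frac12\int_0^1\mathbb E_{\nu_r}\|b_r\|^2\,\mathrm dr .$$
By (8), (14) and $\Gamma^4\le\lambda^{-1/2}$, both are
$$\lesssim\frac{d\lambda^2}{n^2}+d\lambda^{5/2}\lesssim\frac{d\lambda^2}{\log^2(e/\lambda)}.\qquad∎$$

### A.5 Proofs of Theorem 4.6 and Corollary 4.7

*Proof of Theorem 4.6.* Put $a=1/(4\omega^2)\le1/64$. The target is a product of $d$ copies of $p_1$, the tilt of $\mathcal N(0,4/3)$ by $e^{a\cos\omega x}$.

Let $\psi(t)$ be the mean of $\cos\omega x$ under the tilt by $e^{t\cos\omega x}$. Then $\psi(0)>0$, and $\psi'(t)$ is the variance of $\cos\omega x$ under that tilt. For $t\in[0,a]$, the density ratio of the tilt is at least $e^{-2a}$, so
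$$\psi'(t)\ge e^{-2a}\cdot\tfrac12\big(1-e^{-4\omega^2/3}\big)^2\ge\tfrac14 .$$
On the other hand, $e^{-\lambda\omega^2/2}\le a/8$. At the smallest allowed $\omega$, this reads $512\lambda^7\log(e/\lambda)\le e^8$, which is true. It persists for larger $\omega$ because $\omega^2e^{-\lambda\omega^2/2}$ is decreasing there. We have shown that
$$\mathbb E_{p_1}\cos\omega x\ge\frac a4,\qquad\mathbb E_{\mathcal N(\mu,\sigma^2)}\cos\omega x\le e^{-\lambda\omega^2/2}\le\frac a8\quad\text{for every }\mu\in\mathbb R.\tag{15}$$

**(a)** Let $S=\sum_i\cos\omega x_i$. Its summands lie in $[-1,1]$. They are independent under $p$, and conditionally independent under $q=\rho*\gamma_{\sigma^2}$ given the draw from $\rho$. For $t\ge0$, Hoeffding's lemma and (15) give
$$\log\mathbb E_qe^{tS}\le d\Big(\frac{ta}8+\frac{t^2}2\Big),\qquad\log\mathbb E_pe^{-tS}\le d\Big(-\frac{ta}4+\frac{t^2}2\Big).$$
By the Donsker-Varadhan inequality,
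$$\mathrm{KL}(p\|q)\ge t\,\mathbb E_pS-\log\mathbb E_qe^{tS},\qquad\mathrm{KL}(q\|p)\ge-t\,\mathbb E_qS-\log\mathbb E_pe^{-tS}.$$
With $t=a/8$, both right-hand sides are at least $da^2/128=2^{-11}d/\omega^4$.

With $t=a/16$, Markov's inequality bounds both $q(S\ge3ad/16)$ and $p(S<3ad/16)$ by $e^{-da^2/512}$. This gives the total variation bound.

**(b)** Suppose the first $k$ moments agree. Expand $\cos\omega x_1$ around $0$ to degree $k-1$. Since $\mathbb E_qx_1^k=\mathbb E_px_1^k\le e^{2a}(4/3)^{k/2}(k-1)!!$, we get
$$|\mathbb E_p\cos\omega x_1-\mathbb E_q\cos\omega x_1|\le2e^{2a}\frac{(2\omega^2/3)^{k/2}}{(k/2)!}\le3\Big(\frac{4e\omega^2}{3k}\Big)^{k/2}\le3e^{-k}<\frac1k .$$
By (15), the left-hand side is at least $a/8=1/(32\omega^2)\ge1/k$, a contradiction.

**(c)** The $i$-th coordinate of $s_p-s_{\gamma_{4/3}}$ is $-a\omega\sin\omega x_i$. The kernel is a product of one-dimensional kernels $\mathsf K_1$ with values in $[0,1]$. For independent $x,x'\sim\mathcal N(0,4/3)$, positive definiteness of $\mathsf K_1$ gives
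$$0\le\mathbb E[\mathsf K_1(x,x')\sin\omega x\sin\omega x']\le\mathbb E[\mathsf K_1(x,x')\cos\omega(x-x')]\le\exp\Big(-\frac{\omega^2}{2(3/8+h^{-2})}\Big)\le e^{-\omega^2/3}.$$
Summing over coordinates and using $a\omega\le1$ proves the claim. ∎

*Proof of Corollary 4.7.* Take $\omega^2=16\lambda^{-1}\log(e/\lambda)$. The KL statement follows from Theorem 4.5 and Theorem 4.6(a). The lower bound on $c_k$ is Theorem 4.4(a).

By Theorem 4.6(b), matching $k$ moments of every target requires $k<512\lambda^{-1}\log(e/\lambda)$. So either $\lambda<1/k$ or $\lambda<512\log(ek)/k$, which gives the upper bound on $c_k$. ∎
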